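\documentclass[a4paper, 10 pt, conference]{ieeeconf}
\let\labelindent\relax
\usepackage{times,amsmath,amssymb,enumitem}

\def\hx{\hat{x}}
\def\hy{\hat{y}}
\def\S{\mathcal{S}}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\title{\LARGE \bf A short convergence proof for ADMM in MPC with input nonlinearity, and its exact range of validity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we revisit the convergence theorem of East and Cannon for the Alternating Direction Method of Multipliers (ADMM) in Model Predictive Control (MPC) with a nonlinear input map. The theorem asserts that the sublevel sets of a Lyapunov function are invariant and that the residuals tend to zero. It is false as printed, and we give a scalar problem on which the iteration cycles. We prove a corrected theorem from three sign conditions and one expansion of squares, assuming that the input part of the Lagrangian is nondecreasing along rays. This assumption is necessary for the invariance claim to hold for all penalty parameters. The only other correction concerns the first iterate, and is also shown to be unavoidable. The result applies to hybrid vehicle energy management with increasing loss maps.
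\end{abstract}

\section{INTRODUCTION}

Model Predictive Control (MPC) requires a constrained optimization problem to be solved at every sampling instant, so it is important to know that the solver will terminate. East and Cannon~\cite{EC18} proposed an Alternating Direction Method of Multipliers (ADMM) algorithm for systems with a nonlinear input map, motivated by energy management in plug-in hybrid electric vehicles (PHEVs). Their Theorem~1 asserts an invariance property and convergence of the residuals without convexity of the problem, and it has since been invoked in the nonconvex setting~\cite{EC19b}.

The argument of~\cite{EC18} follows that of~\cite{Boyd}: the objective error is bounded from above and below, and the bounds are rearranged into a Lyapunov inequality. For convex problems one can instead view ADMM as Douglas--Rachford splitting~\cite{LM,EB}, for which the shortest self-contained analysis we know is Svaiter's~\cite{Svaiter}. Without convexity ADMM can fail to converge~\cite{LP}, but Douglas--Rachford splitting has been analysed under smoothness assumptions~\cite{TP} and under Minty conditions, which require monotonicity only relative to a solution~\cite{Evens}. Minty conditions are known to correspond to increase along rays~\cite{CGR}, a property also studied as star quasiconvexity~\cite{KL}.

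Our aim is a simpler proof of the theorem of~\cite{EC18}. The printed statement is false, so we cannot prove it literally. We prove it with two corrections (Theorem~\ref{thm_main}) and show that both are forced (Theorem~\ref{thm_converse}). The proof compares the input update with inputs whose images lie closer to the optimum, and then adds two inequalities between squared norms. It needs no estimate of the objective error, no dual problem and no reduction to another algorithm. The descent inequality and the idea of increase along rays come from the work cited above. Our contributions are the short derivation, the proof of necessity and the counterexample.

Section~II describes the problem, and Section~III gives the iteration, the original claim and the additional assumption. Section~IV verifies this assumption for the PHEV problem and presents the counterexample, and Section~V concludes. The theorems are in the appendix, where parts A and B contain the whole convergence proof.

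\section{PROBLEM DEFINITION}

We use the notation of~\cite{EC18}. Over a horizon of $N$ steps, the dynamics $x_{k+1}=A_kx_k+b_k(u_k)$ give
\[
x=\Phi x_0+\Psi b(u),
\]
where $x$, $u$ and $b(u)$ stack the vectors $x_{k+1}$, $u_k$ and $b_k(u_k)$ for $k=0,\dots,N-1$. The matrix $\Psi$ is block lower triangular with identity blocks on its diagonal, and is therefore invertible. The task is to minimize $f(x)+g(u)$ subject to the dynamics and to $x\in X$, $u\in U$. Here $X$ and $U$ are the compact boxes defined by the state and input bounds, $f$ and $g$ are real-valued and convex, and $b$ is continuously differentiable. Separability of the costs and convexity of $b$, which are assumed in~\cite{EC18}, will not be needed.

\textit{Splitting:} Let $h^x$, $h^u$ be the indicator functions of $X$, $U$. Introduce a copy $v$ of $b(u)$, and define
\begin{gather*}
\hx=\begin{bmatrix}v\\x\end{bmatrix},\quad
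\hat b(u)=\begin{bmatrix}b(u)\\ \Phi x_0\end{bmatrix},\quad
B=\begin{bmatrix}-I&0\\ \Psi&-I\end{bmatrix},\\
\hat f(\hx)=f(x)+h^x(x),\qquad \hat g(u)=g(u)+h^u(u).
\end{gather*}
The problem becomes
\begin{equation}\label{eq_problem}
\begin{aligned}
&\underset{u,\hx}{\text{minimize}} && \hat f(\hx)+\hat g(u)\\
&\text{subject to} && r(u,\hx):=\hat b(u)+B\hx=0 .
\end{aligned}
\end{equation}

\textit{Multipliers:} Let $\hy=(y,z)$ be the multiplier of the constraint. We call $(\hx,\hy)$, or $(u,\hx,\hy)$, \emph{consistent} if $\hx$ minimizes the convex function $\hat f(\cdot)+\hy^\top B(\cdot)$. Explicitly,
\begin{equation}\label{eq_consistent}
y=\Psi^\top z,\qquad z\in\partial(f+h^x)(x),
\end{equation}
where $\partial$ is the subdifferential. Note that (\ref{eq_consistent}) does not involve $v$. As in~\cite{EC18}, we fix a global solution $(u^\dagger,\hx^\dagger)$ of (\ref{eq_problem}) with a multiplier $\hy^\dagger$ satisfying the first order conditions. Thus $r(u^\dagger,\hx^\dagger)=0$, the pair $(\hx^\dagger,\hy^\dagger)$ is consistent, and
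\begin{equation}\label{eq_stationary}
0\in\partial\hat g(u^\dagger)+Db(u^\dagger)^\top y^\dagger ,
\end{equation}
where $D$ denotes the Jacobian. Such a triple is needed to state the theorem of~\cite{EC18}. Once it is fixed, Slater's condition, which is also assumed there, plays no further role.

\section{ADMM ALGORITHM}

For penalties $\rho_1,\rho_2>0$ let $R=\diag\{\rho_1I,\rho_2I\}$, write $\|w\|_R^2=w^\top Rw$, and set
\[
L(u,\hx,\hy)=\hat f(\hx)+\hat g(u)+\hy^\top r(u,\hx)+\tfrac12\|r(u,\hx)\|_R^2 .
\]
The iteration analysed in~\cite[Appendix]{EC18} is
\begin{subequations}\label{eq_admm}
\begin{align}
u^{j+1}&\in\arg\min_u L(u,\hx^j,\hy^j),\label{eq_u}\\
\hx^{j+1}&=\arg\min_{\hx}L(u^{j+1},\hx,\hy^j),\label{eq_x}\\
\hy^{j+1}&=\hy^j+R\,r(u^{j+1},\hx^{j+1}).\label{eq_y}
\end{align}
\end{subequations}
Both minimizations are global, and the minima are attained because $U$ is compact and $B$ is invertible. (The implementation in~\cite[Sec.~III]{EC18} updates $v$ and $x$ in turn. The theorem of~\cite{EC18}, like ours, concerns the joint update.) The residuals and the Lyapunov function are
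\begin{gather*}
r^j=r(u^j,\hx^j),\quad s^{j+1}=D\hat b(u^{j+1})^\top RB(\hx^j-\hx^{j+1}),\\
V=\|\hy-\hy^\dagger\|_{R^{-1}}^2+\|B(\hx-\hx^\dagger)\|_R^2+\|r(u,\hx)\|_R^2 .
\end{gather*}
Let $V^j$ be the value of $V$ at the $j$th iterate, and for $c>0$ let $\S_c=\{(u,\hx,\hy):V\le c\}$. Theorem~1 of~\cite{EC18} claims that an iteration started in $\S_c$ remains in $\S_c$, and that $r^j\to0$ and $s^j\to0$, with no restriction on the penalties.

The validity of this claim depends on the input part of the Lagrangian,
\[
\ell(u)=g(u)+(y^\dagger)^\top b(u).
\]

\begin{assumption}\label{ass_ray}
For every $u\in U$ and $t\in[0,1]$ there exists $u'\in U$ such that
\[
b(u')-v^\dagger=t\,(b(u)-v^\dagger),\qquad \ell(u')\le\ell(u).
\]
\end{assumption}

In words, $b(u)$ can be moved in a straight line towards $v^\dagger=b(u^\dagger)$ without increasing $\ell$. If $b$ is affine, this holds with $u'=u^\dagger+t(u-u^\dagger)$, since $\ell$ is then convex and $u^\dagger$ minimizes it on $U$ by (\ref{eq_stationary}).

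The appendix shows that \emph{the claim of~\cite{EC18} holds for all penalties and all consistent initial points if and only if Assumption~\ref{ass_ray} holds}. Under this assumption the claim also holds for every other initial point, except that the iterate $j=1$ may lie outside $\S_c$.

\section{APPLICATION TO PHEV SUPERVISORY CONTROL}

In the PHEV problem of~\cite{EC18} the states and inputs are scalar, $A_k=1$, $f=0$, and
\begin{align*}
g_k(u_k)&=\alpha_{2,k}u_k^2+\alpha_{1,k}u_k+\alpha_{0,k},\\
b_k(u_k)&=-\beta_{2,k}(d_k-u_k)^2-\beta_{1,k}(d_k-u_k)-\beta_{0,k},
\end{align*}
with $g=\sum_k g_k$ and $\alpha_{2,k},\beta_{2,k}\ge0$. The initialisation used there takes $u^0$ to minimize $g$ on $U$, $v^0=b(u^0)$, $x^0$ to be the projection of $\Phi x_0+\Psi v^0$ onto $X$, and $\hy^0=0$. This point is consistent by (\ref{eq_consistent}).

\subsection{Convergence with increasing loss maps}

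Suppose that $g_k'\ge0$ and $b_k'>0$ on each input interval, so that additional engine power uses fuel and saves charge. Monotonicity of this kind is used in~\cite{EC19a} to obtain a convex reformulation. Here it gives Assumption~\ref{ass_ray} as follows.

We have $\ell=\sum_k\ell_k$ with $\ell_k'=b_k'\mu_k$, where $\mu_k=g_k'/b_k'+y_k^\dagger$. The function $\mu_k$ is nondecreasing because $g_k$ is convex and $b_k$ is concave. With (\ref{eq_stationary}), this gives
\[
\mu_k(u_k)(u_k-u_k^\dagger)\ge\mu_k(u_k^\dagger)(u_k-u_k^\dagger)\ge0
\]
on the input interval. Hence $\ell_k$ does not increase as $u_k$ moves towards $u_k^\dagger$, and the intermediate value theorem supplies the required $u_k'$ between these two points. All the conclusions claimed in~\cite{EC18} therefore hold for these problems with the initialisation above.

\subsection{A problem on which the iteration cycles}\label{sec_cycle}

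Let $N=1$, $A_0=1$, $x_0=0$, $f=0$, $\rho_1=\rho_2=1$, and
\[
g(u)=9u,\quad b(u)=u^2,\quad U=[0,2],\quad X=[2,4].
\]
The functions are convex and Slater's condition holds at $u=\sqrt3$. The solution is $u^\dagger=\sqrt2$, with $y^\dagger=z^\dagger=-9/(2\sqrt2)$. The initialisation above is $u^0=v^0=y^0=z^0=0$, $x^0=2$, and every hypothesis of~\cite{EC18} is met with $c=V^0$.

Put $\tau^j=v^j-y^j$. Up to a constant, the objective in (\ref{eq_u}) is
\begin{multline*}
9u+\tfrac12u^4-\tau^ju^2\\
=\tfrac12u(2-u)(9-2u-u^2)+(\tfrac{13}2-\tau^j)u^2 .
\end{multline*}
The first term on the right is nonnegative on $U$ and vanishes at both endpoints. So the unique minimizer is $u^{j+1}=0$ if $\tau^j<13/2$, and $u^{j+1}=2$ if $\tau^j>13/2$.

Write $w=b(u^{j+1})$. If $y^j=z^j$, the remaining updates are
\[
v^{j+1}=\tfrac w2+1,\quad x^{j+1}=2,\quad y^{j+1}=z^{j+1}=y^j+\tfrac w2-1,
\]
provided that the last quantity is nonpositive. Indeed, these values then satisfy (\ref{eq_y}) and (\ref{eq_consistent}), which together are the optimality conditions for (\ref{eq_x}). We obtain
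\[
\setlength{\arraycolsep}{2.6pt}
\begin{array}{c|rrrrrrrrrrr}
j&0&1&2&3&4&5&6&7&8&9&10\\ \hline
u^j&0&0&0&0&0&0&0&2&2&2&0\\
v^j&0&1&1&1&1&1&1&3&3&3&1\\
y^j&0&-1&-2&-3&-4&-5&-6&-5&-4&-3&-4\\
\tau^j&0&2&3&4&5&6&7&8&7&6&5
\end{array}
\]
Iterates $4$ and $10$ coincide, so the sequence repeats with period six. We have $r^j=\pm(1,1)$ for all $j\ge1$, and $s^j=2u^j(v^j-v^{j-1})=8$ for $j=7,13,19,\dots$. Neither residual tends to zero.

Updating $v$ and $x$ in turn produces the same table, since $v^{j+1}+z^j\le2$ throughout. Reversing the signs of $b,v,x,y,z$ gives a counterexample of the PHEV form, with $\alpha_{1,0}=9$, $\beta_{2,0}=1$ and $X=[-4,-2]$.

The gap in~\cite{EC18} is in steps i) and ii) of the proof, which treat a stationary point of a function $\hat g(u)+\lambda^\top\hat b(u)$ as a global minimizer. In this example $u^\dagger$ maximizes $\ell$.

If $X$ is changed to $[-1,5]$, then $u^\dagger=0$, $\hy^\dagger=0$, and Assumption~\ref{ass_ray} holds with $u'=\sqrt t\,u$. The cost $9\sqrt v$ is still strictly concave in $v=b(u)$, so the assumption does not require convexity in that variable.

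\section{CONCLUSIONS}

The convergence theorem of~\cite{EC18} needs an additional hypothesis on the input nonlinearity, and an exception for the first iterate when the initial point is inconsistent. With these changes it has a short and elementary proof, and neither change can be avoided in a statement that covers all penalties. We have not characterised the problems for which the residuals converge although invariance fails, or for which the conclusions hold only for particular penalties.

\section*{Appendix}

\subsection{Optimality}

We need one standard fact about the convex update (\ref{eq_x}).

\begin{lemma}\label{lem_opt}
\textit{The pair $(\hx^j,\hy^j)$ is consistent for all $j\ge1$. Any two consistent pairs satisfy $(\hy-\hy')^\top B(\hx-\hx')\le0$.}
\end{lemma}

\begin{proof}
By (\ref{eq_y}), the optimality condition for (\ref{eq_x}) reads $0\in\partial\hat f(\hx^{j+1})+B^\top\hy^{j+1}$, which is consistency. For the second statement, add the inequality $\hat f(\hx)+\hy^\top B\hx\le\hat f(\hx')+\hy^\top B\hx'$ to the same inequality with the pairs exchanged.
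\end{proof}

\subsection{Convergence}

\begin{theorem}\label{thm_main}
\textit{Let Assumption~\ref{ass_ray} hold, let $\rho_1,\rho_2>0$, and let $(u^0,\hx^0,\hy^0)\in\S_c$. Then $r^j\to0$, $s^j\to0$, and $(u^j,\hx^j,\hy^j)\in\S_c$ for all $j\ge2$. If the initial point is consistent, this inclusion also holds for $j=1$.}
\end{theorem}

\begin{proof}
Fix $j\ge0$ and define the scaled errors
\begin{gather*}
a(u)=R^{1/2}(\hat b(u)-\hat b(u^\dagger)),\qquad a=a(u^{j+1}),\\
p=R^{1/2}B(\hx^j-\hx^\dagger),\qquad q=R^{-1/2}(\hy^j-\hy^\dagger).
\end{gather*}
Let $p_+,q_+$ be the values of $p,q$ at iteration $j+1$. Put $W^j=\|p\|^2+\|q\|^2$, so that $V^j=W^j+\|r^j\|_R^2$. Since $r(u^\dagger,\hx^\dagger)=0$, update (\ref{eq_y}) reads
\begin{equation}\label{eq_update}
q_+-q=R^{1/2}r^{j+1}=a+p_+ .
\end{equation}

\begin{enumerate}[label=\roman*),wide]
\item Up to a constant, the objective in (\ref{eq_u}) is $\ell(u)+\frac12\|a(u)+p+q\|^2$ on $U$. By Assumption~\ref{ass_ray}, $a$ can be replaced by $ta$ for any $t\in[0,1]$ without increasing $\ell$. Hence $t=1$ minimizes $\|ta+p+q\|^2$ on $[0,1]$, and differentiating there gives
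\begin{equation}\label{eq_sign}
a^\top(a+p+q)\le0 .
\end{equation}

\item Lemma~\ref{lem_opt} gives $p_+^\top q_+\le0$. If iterate $j$ is consistent, it also gives $(p_+-p)^\top(q_+-q)\le0$. Two vectors with $\xi^\top\eta\le0$ satisfy $\|\xi\|^2+\|\eta\|^2\le\|\eta-\xi\|^2$, so by (\ref{eq_update}) these conditions imply, respectively,
\begin{align}
W^{j+1}&\le\|a+q\|^2,\label{eq_first}\\
\|r^{j+1}\|_R^2+\|p_+-p\|^2&\le\|a+p\|^2.\label{eq_second}
\end{align}

\item By (\ref{eq_sign}), the two right-hand sides have sum
\[
\|a+q\|^2+\|a+p\|^2=W^j+2a^\top(a+p+q)\le W^j .
\]
Thus $W^{j+1}\le W^j$ for every $j\ge0$, and
\begin{equation}\label{eq_descent}
W^{j+1}+\|r^{j+1}\|_R^2+\|B(\hx^{j+1}-\hx^j)\|_R^2\le W^j
\end{equation}
whenever iterate $j$ is consistent, in particular for all $j\ge1$.
\end{enumerate}

Inequality (\ref{eq_descent}) gives $V^{j+1}\le W^j\le W^0\le c$, which proves the inclusions. Summing it over $j\ge1$ shows that $r^j\to0$ and $B(\hx^{j+1}-\hx^j)\to0$. Since $D\hat b$ is bounded on $U$, we also have $s^j\to0$.
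\end{proof}

Assumption~\ref{ass_ray} is used only to obtain (\ref{eq_sign}), which is also the sum of the two inequalities for $\hat g$ asserted in steps i) and ii) of~\cite{EC18}. The proof therefore also covers every individual run for which those assertions are true.

In the convex case the descent inequality is classical~\cite{LM,Boyd}. Svaiter bounds the increments as in (\ref{eq_second})~\cite[Lemma~1.2]{Svaiter}, but obtains the decrease of $W^j$ from a separate chain of inner product estimates~\cite[Lemma~3.1]{Svaiter}. Applying the same elementary bound to the errors themselves, in (\ref{eq_first}), removes that chain.

\subsection{Necessity}

This part is not used in the proof above. It shows that the two corrections cannot be dropped. Note that the invariance claim of~\cite{EC18}, applied to every $c>V^0$, implies $V^1\le V^0$.

\begin{theorem}\label{thm_converse}
\textit{a) If $V^1\le V^0$ for all $\rho_1,\rho_2>0$ and all consistent initial points, then Assumption~\ref{ass_ray} holds.}

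\textit{b) For every problem satisfying Assumption~\ref{ass_ray}, there are penalties and an inconsistent initial point with $V^1>V^0$.}
\end{theorem}

\begin{proof}
a) Put $w(u)=b(u)-v^\dagger$, and for $\sigma>0$ define the Moreau-type envelope
\begin{equation}\label{eq_envelope}
e_\sigma(\xi)=\min_{u\in U}\Bigl\{\ell(u)+\tfrac\sigma2\|w(u)-\xi\|^2\Bigr\}.
\end{equation}
We derive a Minty inequality and then integrate it along rays, in the spirit of~\cite{CGR}.

\begin{enumerate}[label=\roman*),wide]
\item Let $\tilde u$ attain the minimum in (\ref{eq_envelope}), and put $\tilde w=w(\tilde u)$ and $\eta=\xi-\tilde w$. We show that $\xi^\top\eta\ge0$. For $\theta\in(0,1)$, take $\rho_1=\sigma/\theta$ and
\[
u^0=\tilde u,\quad v^0=b(\tilde u)+\theta\eta,\quad x^0=x^\dagger,\quad \hy^0=\hy^\dagger .
\]
This point is consistent by (\ref{eq_consistent}). Up to a constant, the objective in (\ref{eq_u}) for $j=0$ is
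\[
\ell(u)+\tfrac\sigma2\|w(u)-\xi\|^2+\tfrac{\rho_1-\sigma}2\|w(u)-\tilde w\|^2 .
\]
Since $\rho_1>\sigma$, every minimizer $u^1$ has $b(u^1)=b(\tilde u)$.

The point $(b(\tilde u),x^\dagger)$ minimizes $\hat f(\cdot)+(\hy^\dagger)^\top B(\cdot)$, again by (\ref{eq_consistent}). Comparing it with $\hx^1$ in (\ref{eq_x}) gives
\[
\rho_1\|b(\tilde u)-v^1\|^2\le\|r^1\|_R^2\le\rho_2\|\Psi\tilde w\|^2 ,
\]
so $v^1-v^\dagger\to\tilde w$ as $\rho_2\to0$. By hypothesis,
\begin{multline*}
\rho_1\|v^1-v^\dagger\|^2\le V^1\le V^0\\
=\rho_1\|\tilde w+\theta\eta\|^2+\rho_1\theta^2\|\eta\|^2+2\rho_2\|\Psi(\tilde w+\theta\eta)\|^2 .
\end{multline*}
Letting $\rho_2\to0$ gives $\tilde w^\top\eta+\theta\|\eta\|^2\ge0$, and hence $\xi^\top\eta=\tilde w^\top\eta+\|\eta\|^2\ge0$.

\item Let $0\le t'<t\le1$ and apply i) at the point $t\xi$. The resulting $\tilde u$ and $\eta=t\xi-w(\tilde u)$ satisfy $\xi^\top\eta\ge0$, so
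\begin{align*}
e_\sigma(t'\xi)&\le\ell(\tilde u)+\tfrac\sigma2\|\eta-(t-t')\xi\|^2\\
&\le e_\sigma(t\xi)+\tfrac\sigma2(t-t')^2\|\xi\|^2 .
\end{align*}
For any $t\in[0,1)$, sum this bound over a partition of $[t,1]$ into $m$ equal intervals. The quadratic terms total at most $\sigma\|\xi\|^2/(2m)$, and letting $m\to\infty$ gives $e_\sigma(t\xi)\le e_\sigma(\xi)$.

\item Given $u\in U$ and $t\in[0,1]$, take $\xi=w(u)$. Then $e_\sigma(t\xi)\le e_\sigma(\xi)\le\ell(u)$, so there is $u_\sigma\in U$ with
\[
\ell(u_\sigma)+\tfrac\sigma2\|w(u_\sigma)-tw(u)\|^2\le\ell(u).
\]
Since $U$ is compact and $\ell$, $w$ are continuous, $u_\sigma$ has a limit point $u'\in U$ as $\sigma\to\infty$, and this point satisfies $w(u')=tw(u)$ and $\ell(u')\le\ell(u)$. This is Assumption~\ref{ass_ray}.
\end{enumerate}

b) Take $\rho_2=1$, $u^0=u^\dagger$, $\hx^0=\hx^\dagger$ and $\hy^0=(y^\dagger,z^\dagger+\delta)$ with $\delta\ne0$. This point violates (\ref{eq_consistent}), and $V^0=W^0=\|\delta\|^2$. Use the notation of the proof of Theorem~\ref{thm_main} with $j=0$. Then $p=0$, the first block of $q$ is zero, and the second block of $a$ is zero, so (\ref{eq_sign}) forces $a=0$. By (\ref{eq_update}), $p_+=R^{1/2}r^1=q_+-q$, and therefore
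\[
V^1\ge2\|q_+-q\|^2\ge2\|z^1-z^\dagger-\delta\|^2 .
\]
From $W^1\le W^0$ we have $\|y^1-y^\dagger\|^2\le\rho_1\|\delta\|^2$, while Lemma~\ref{lem_opt} and (\ref{eq_consistent}) give $y^1-y^\dagger=\Psi^\top(z^1-z^\dagger)$. Since $\Psi$ is invertible, $z^1\to z^\dagger$ as $\rho_1\to0$. Hence $\liminf_{\rho_1\to0}V^1\ge2V^0$, and $V^1>V^0$ for all sufficiently small $\rho_1$.
\end{proof}

\begin{thebibliography}{12}

\bibitem{EC18}
S.~East and M.~Cannon. ADMM for MPC with state and input constraints, and input nonlinearity. In \emph{American Control Conference}, 2018. arXiv:1807.10544.

\bibitem{EC19b}
S.~East and M.~Cannon. Fast optimal energy management with engine on/off decisions for plug-in hybrid electric vehicles. arXiv:1905.12354, 2019.

\bibitem{Boyd}
S.~Boyd, N.~Parikh, E.~Chu, B.~Peleato, and J.~Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. \emph{Found. Trends Mach. Learn.}, 3(1):1--122, 2011.

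\bibitem{LM}
P.-L. Lions and B.~Mercier. Splitting algorithms for the sum of two nonlinear operators. \emph{SIAM J. Numer. Anal.}, 16(6):964--979, 1979.

\bibitem{EB}
J.~Eckstein and D.~P. Bertsekas. On the Douglas--Rachford splitting method and the proximal point algorithm for maximal monotone operators. \emph{Math. Program.}, 55:293--318, 1992.

\bibitem{Svaiter}
B.~F. Svaiter. A simplified proof of weak convergence in Douglas--Rachford method to a solution of the underlying inclusion problem. arXiv:1809.00967, 2018.

\bibitem{LP}
G.~Li and T.~K. Pong. Global convergence of splitting methods for nonconvex composite optimization. arXiv:1407.0753, 2014.

\bibitem{TP}
A.~Themelis and P.~Patrinos. Douglas--Rachford splitting and ADMM for nonconvex optimization: tight convergence results. arXiv:1709.05747, 2017.

\bibitem{Evens}
B.~Evens, P.~Pas, P.~Latafat, and P.~Patrinos. Convergence of the preconditioned proximal point method and Douglas--Rachford splitting in the absence of monotonicity. arXiv:2305.03605, 2023.

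\bibitem{CGR}
G.~P. Crespi, I.~Ginchev, and M.~Rocca. Minty variational inequalities, increase-along-rays property and optimization. \emph{J. Optim. Theory Appl.}, 123:479--496, 2004.

\bibitem{KL}
P.~Q. Khanh and F.~Lara. On star monotone operators: theory and applications. arXiv:2611.15151, 2026.

\bibitem{EC19a}
S.~East and M.~Cannon. An ADMM algorithm for MPC-based energy management in hybrid electric vehicles with nonlinear losses. arXiv:1901.07812, 2019.

\end{thebibliography}

\end{document}
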